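\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\xe}{x_{ex}}
\newcommand{\F}{\mathcal{F}_\sigma}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conjugate gradients versus noise constrained Tikhonov regularization without a safety factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conjugate gradients on the normal equations (CGNE) with early stopping is a cheap alternative to Tikhonov regularization with the discrepancy principle. Its theory requires the residual target to exceed the noise level $\epsilon$ by a fixed safety factor $\eta>1$, whereas the Tikhonov solution needs no such margin. We determine what happens when the margin is removed. If the singular values of $A$ tend to zero at most geometrically fast, CGNE with $\eta=1$ converges for every solution in the range of $(A^TA)^\mu$ if and only if $\mu\geq 3/2$. Its worst-case error is then of exact order $\epsilon^{(2\mu-3)/(2\mu-1)}$, and we find the sharp transition to the classical rate as $\eta$ grows. The entire loss occurs in the last step: cutting this step off at the residual target restores the optimal rate for all $\mu>0$. If the noise level is underestimated, the resulting error is at most twice that of the best vector meeting the target, plus a term of optimal order. The factor two is sharp, and a second modification, costing one extra vector update per iteration, lowers it to one.
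\end{abstract}

\section{Introduction}

Consider an ill-posed linear inverse problem in which $\xe$ has to be recovered from data $b=A\xe+e$ with $\|e\|\leq\epsilon$. Because the singular values of $A$ decay to zero, fitting the data too closely amplifies the noise \cite{ehn}. Morozov's discrepancy principle \cite{morozov} therefore prescribes a residual target $\sigma=\eta\epsilon$, where $\eta$ is called the safety factor. Together with Tikhonov regularization it selects the solution $x^*_\sigma$ of the \emph{noise constrained Tikhonov problem}
\begin{equation}\label{eq:nct}
\min_{x\in\F}\ \frac12\|x\|^2,\qquad \F=\{x:\|Ax-b\|\leq\sigma\}.
\end{equation}
Cornelis, Schenkels and Vanroose \cite{csv} solve \eqref{eq:nct} in growing Krylov subspaces by their Projected Newton method, which has since been extended to $\ell_p$ penalties \cite{cv} and to Bayesian inverse problems \cite{li}.

A cheaper use of the same subspaces is to run CGNE \cite{hs}, or equivalently LSQR \cite{lsqr}, and to return the first iterate that lies in $\F$. Nemirovskii \cite{nem} proved that for fixed $\eta>1$ this gives the optimal rate $\epsilon^{2\mu/(2\mu+1)}$ whenever $\xe$ is in the range of $(A^TA)^\mu$, see also \cite{hanke}. In a remark closing their experiments, the authors of \cite{csv} propose to compare the quality of the two solutions. They argue that CGNE becomes much worse than $x^*_\sigma$ when the noise level is slightly underestimated, and they connect this with the need for a safety factor. This leads to the question studied here: how much does CGNE lose when $\eta$ is lowered to one or below, and is it necessary to solve \eqref{eq:nct} in order to avoid that loss?

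For linear regularization methods the critical value $\eta=1$ was studied by Vainikko \cite{vainikko}, but CGNE depends nonlinearly on the data. The closest earlier work we know is that of Hucker and Rei\ss{} \cite{hr}. They interpolate linearly between CGNE iterates to prevent overshooting, prove adaptive rates under white noise, and recover the classical rates for the discrepancy principle under deterministic noise. Prediction errors along the interpolated path are compared with those of ridge regression in \cite{hrs}. To our knowledge, the available deterministic rates for the error of CGNE under the discrepancy principle all assume a fixed $\eta>1$, as does the recent theory for rational Krylov methods \cite{kindermann}.

We answer both parts of the question. For $\mu\geq3/2$ and $1\leq\eta\leq2$, the worst-case error of CGNE turns out to be of exact order
\begin{equation}\label{eq:Omega}
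\Omega_\mu(\epsilon,\eta)=\min\left\{\epsilon^{\frac{2\mu-3}{2\mu-1}},\ (\eta^2-1)^{-\frac{2\mu+3}{8\mu+4}}\,\epsilon^{\frac{2\mu}{2\mu+1}}\right\},
\end{equation}
where the second entry is $+\infty$ for $\eta=1$. For $\mu<3/2$ and $\eta=1$ the method diverges for a generic solution, even if $\|e\|$ is known exactly. The lower bounds hold for all operators whose singular values tend to zero at most geometrically fast. The concern raised in \cite{csv} is thus justified, and it applies even before the noise level is underestimated. Solving \eqref{eq:nct} is nevertheless unnecessary. We show that two vectors obtained from the same CGNE run are order optimal for all $\mu>0$ at $\eta=1$. For every $\sigma$, their errors exceed twice, respectively once, the error of $x_\sigma^*$ by at most a term of optimal order.

Section \ref{sec:cg} collects the properties of CGNE that we need. The two modifications are introduced and analysed in section \ref{sec:mod}. In section \ref{sec:safety} we use one of them to determine the error of the unmodified method. Section \ref{sec:ex} contains examples in closed form, and section \ref{sec:concl} summarizes the results and lists some open points.

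\section{Conjugate gradients with early stopping}\label{sec:cg}

Let $A$ be a compact operator between real Hilbert spaces with adjoint $A^T$, scaled so that $\|A\|=1$. This includes matrices, and none of our constants depends on the dimension. We write $H=A^TA$, $M=AA^T$ and $Av_n=s_nu_n$ for the singular system, with $1=s_1\geq s_2\geq\dots>0$. The spectral measure $\nu$ of the data is defined by $\int f(\xi)\,d\nu(\xi)=\ip{f(M)b}{b}$. Throughout we work in exact arithmetic, take $\xe\perp\mathcal N(A)$, and consider only data with $\dist(b,\mathcal R(A))<\sigma$. The last condition is automatic if $A$ has dense range.

The CGNE iterate $x_k$ minimizes $\|Ax-b\|$ over the Krylov subspace $\K_k=\K_k(H,A^Tb)$, with $x_0=0$. Put
\[
r_k=b-Ax_k,\qquad \rho_k=\|r_k\|,\qquad g_k=A^Tr_k,
\]
and let $\bar k\leq\infty$ be the first index with $g_k=0$. We use the following classical facts \cite{ehn,hanke}. For $k\leq\bar k$ the vectors $g_0,\dots,g_{k-1}$ form an orthogonal basis of $\K_k$, and $r_k\perp A\K_k$. We have $r_k=p_k(M)b$ for a polynomial $p_k$ of degree $k$ with $p_k(0)=1$. The zeros of $p_k$ are simple and positive, and those of $p_k$ and $p_{k+1}$ strictly interlace. The norms $\rho_k$ decrease strictly to $\dist(b,\mathcal R(A))$, so the stopping index
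\[
k_\sigma=\min\{k:\rho_k\leq\sigma\}
\]
is finite. We refer to $x_{k_\sigma}$ as the \emph{standard solution}.

For $j<\bar k$ let $d_j=x_{j+1}-x_j$ and $D_j=\|Ad_j\|$. As in \cite{hr}, for $t=j+\theta$ with $0\leq\theta\leq1$ we define $x_t$, $r_t$ and $p_t$ by linear interpolation, and set $\rho_t=\|r_t\|$ and $\Lambda_t=-p_t'(0)$. Finally, for $i<\bar k$ and any vector $x$ we write
\begin{equation}\label{eq:coord}
x^{[i]}=\ip{x}{g_i},\qquad m_i=\|g_i\|^{-2},\qquad\text{so that}\qquad \|x\|^2=\sum_i m_i\,(x^{[i]})^2+\|x^\perp\|^2,
\end{equation}
where $x^\perp$ is the component of $x$ orthogonal to all $g_i$. The first lemma expresses the usual CGNE recurrences in these coordinates.

\begin{lemma}\label{lem:coord}
Let $t=j+\theta$ as above and $\ell_t=\rho_{j+1}^2+(1-\theta)D_j^2$. Then
\begin{gather}
\rho_t^2=\rho_{j+1}^2+(1-\theta)^2D_j^2\leq\ell_t=\ip{r_t}{b},\qquad x_t^{[i]}=(\rho_i^2-\ell_t)_+,\label{eq:path}\\
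d_j=D_j^2\sum_{i\leq j}m_ig_i,\qquad \Lambda_t=\sum_i m_i\,x_t^{[i]}=\Lambda_j+\theta\,\frac{\|d_j\|^2}{D_j^2}.\label{eq:step}
\end{gather}
\end{lemma}

\begin{proof}
For $i\leq k$ we have $r_i-r_k\in A\K_k$, hence $\ip{r_i}{r_k}=\rho_k^2$. This gives $D_j^2=\rho_j^2-\rho_{j+1}^2$ and $x_k^{[i]}=\ip{r_0-r_k}{r_i}=(\rho_i^2-\rho_k^2)_+$. Now \eqref{eq:path} and the formula for $d_j$ follow by expanding.

Next, $x_t=f_t(H)A^Tb$ with $f_t(\xi)=(1-p_t(\xi))/\xi$, and also $x_t=\sum_{i\leq j}m_ix_t^{[i]}p_i(H)A^Tb$. Since $\dim\K_{j+1}=j+1$, the polynomials $f_t$ and $\sum_{i\leq j}m_ix_t^{[i]}p_i$ coincide. Evaluating them at zero gives the first expression for $\Lambda_t$. The second follows from $\|d_j\|^2=D_j^4\sum_{i\leq j}m_i$.
\end{proof}

We measure the smoothness of $\xe$ by
\[
B(\Lambda)=\|\exp(-\Lambda H/4)\,\xe\|,\qquad \Psi(\delta)=\inf_{\Lambda>0}\left(B(\Lambda)+\delta\sqrt\Lambda\right).
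\]
For every $\xe$ we have $\Psi(\delta)\to0$ as $\delta\to0$. If $\xe=H^\mu w$ with $\mu>0$, then
\begin{equation}\label{eq:source}
B(\Lambda)\leq(2\mu/\Lambda)^\mu\|w\|,\qquad \Psi(\delta)\leq(1+\sqrt{2\mu})\,\|w\|^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}.
\end{equation}
The first bound comes from maximizing $\xi^\mu\exp(-\Lambda\xi/4)$, and the second from the choice $\Lambda=2\mu(\|w\|/\delta)^{2/(2\mu+1)}$. Thus $\Psi$ is of optimal order for all $\mu$.

The next lemma says that the path passes close to $\xe$. The argument is Nemirovskii's \cite{nem}, in the interpolated form of \cite{hr}. We include it to have explicit constants in our setting.

\begin{lemma}\label{lem:nem}
For $t>0$ we have
\begin{equation}\label{eq:res}
\rho_t\leq\epsilon+\Lambda_t^{-1/2}B(\Lambda_t).
\end{equation}
Moreover, for every $\Lambda>0$ there is a $t$ with $\Lambda_t\leq\Lambda$ and $\|x_t-\xe\|\leq2B(\Lambda)+2\epsilon\sqrt\Lambda$.
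\end{lemma}

\begin{proof}
Write $t=j+\theta$ with $0<\theta\leq1$. The polynomial $p_t$ has $j+1$ positive zeros. Indeed, if $\theta<1$, interlacing shows that its signs at the zeros of $p_{j+1}$ are $+,-,\dots,(-1)^j$, while its sign at $+\infty$ is $(-1)^{j+1}$. Let $\vartheta$ be the smallest zero. Since $\Lambda_t$ is the sum of the reciprocal zeros, $\vartheta\geq1/\Lambda_t$, and the function $\bar p=p_t\mathbf 1_{[0,\vartheta]}$ satisfies
\begin{equation}\label{eq:filter}
(1-\Lambda\xi)_+\leq\bar p(\xi)\leq\exp(-\Lambda\xi),\qquad\xi\geq0,
\end{equation}
with $\Lambda=\Lambda_t$. The polynomial $\pi=p_t/(1-\xi/\vartheta)$ has degree $j$ and $\pi(0)=1$, so $b-\pi(M)b\in A\K_j$, which is orthogonal to $r_t$. Also $p_t\pi\leq\bar p$ on $[0,\infty)$. By \eqref{eq:path},
\[
\rho_t^2\leq\ip{r_t}{b}=\int p_t\pi\,d\nu\leq\|\exp(-\Lambda_tM/2)(A\xe+e)\|^2 .
\]
This implies \eqref{eq:res}, because $y\exp(-y)\leq\exp(-y/2)$ for $y\geq0$.

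Now let $\Lambda>0$. For any $\bar p$ satisfying \eqref{eq:filter}, put $\bar f=(1-\bar p)/\xi$ for $\xi>0$. Then
\begin{equation}\label{eq:split}
x_t-\xe=-\bar p(H)\xe+\bar f(H)A^Te+(f_t-\bar f)(H)A^Tb .
\end{equation}
The first two terms have norm at most $B(\Lambda)$ and $\epsilon\sqrt\Lambda$, since $\xi\bar f^2\leq\Lambda$. The squared norm of the third is $\int_{\xi>0}(p_t-\bar p)^2\xi^{-1}d\nu$. If $\Lambda=\Lambda_t$ for some $t$, we take $\bar p$ as above. The third term then has norm at most $\rho_t\sqrt\Lambda$, and \eqref{eq:res} gives the claim.

By \eqref{eq:step}, $\Lambda_t$ is continuous and grows by at least one in each step. The only remaining case is therefore $\bar k<\infty$ and $\Lambda>\Lambda_{\bar k}$. Here we take $t=\bar k$ and $\bar p=(1-\Lambda\xi)_+$. On $(0,\infty)$ the measure $\nu$ is carried by the zeros of $p_{\bar k}$, which exceed $1/\Lambda$. Hence the third term in \eqref{eq:split} vanishes.
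\end{proof}

\section{Two modifications of CGNE}\label{sec:mod}

In this section we extract two further approximations from the first $k_\sigma$ iterations and compare them with every vector in $\F$. No relation between $\sigma$ and $\epsilon$ is assumed.

\subsection{The truncated and the thresholded solution}

Let $k=k_\sigma\geq1$. The \emph{truncated solution} is the point of the last step at which the residual norm equals $\sigma$. By \eqref{eq:path} it is
\begin{equation}\label{eq:hat}
\hat x_\sigma=x_k-\frac{\sqrt{\sigma^2-\rho_k^2}}{D_{k-1}}\,d_{k-1}.
\end{equation}
This is the estimator of \cite{hr}, and the counterpart for a residual constraint of Steihaug's trust region step \cite{steihaug}. The \emph{thresholded solution} is
\begin{equation}\label{eq:tilde}
\tilde x_\sigma=\sum_i\rho_i(\rho_i-\sigma)_+\,\frac{g_i}{\|g_i\|^2},
\end{equation}
where only the terms with $i<k_\sigma$ are nonzero. If $k_\sigma=0$ we set both vectors to zero. Algorithm \ref{alg} computes them from \eqref{eq:step}, without storing a basis and without additional products with $A$ or $A^T$.

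\begin{algorithm}
\caption{CGNE with truncation and thresholding \hfill \textbf{Input:} $A$, $b$, $\sigma$}\label{alg}
\begin{algorithmic}[1]
\STATE $x=\hat x=\tilde x=y=0$; $r=b$; $\rho=\|b\|$
\WHILE{$\rho>\sigma$}
\STATE $g=A^Tr$; $m=\|g\|^{-2}$
\STATE $\tilde x=\tilde x+\rho(\rho-\sigma)\,m\,g$ \hfill \# Thresholded solution
\STATE $y=y+m\,g$; $z=Ay$; $D=1/\|z\|$
\STATE $x=x+D^2y$; $r=r-D^2z$; $\rho=\|r\|$ \hfill \# CGNE step
\STATE \textbf{if} $\rho\leq\sigma$ \textbf{then} $\hat x=x-D\sqrt{\sigma^2-\rho^2}\,y$ \hfill \# Truncated solution
\ENDWHILE
\STATE \textbf{return} $x$, $\hat x$, $\tilde x$
\end{algorithmic}
\end{algorithm}

The following lemma explains the coefficients in \eqref{eq:tilde}: they are lower bounds for the coordinates of every feasible vector.

\begin{lemma}\label{lem:sandwich}
For $z\in\F$ and $i<k_\sigma$ we have $z^{[i]}\geq\tilde x_\sigma^{[i]}>0$. Furthermore, with $\phi(y)=\min(y,\sigma\sqrt y)$,
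\begin{equation}\label{eq:sandwich}
\tilde x_\sigma^{[i]}\leq\hat x_\sigma^{[i]}\leq\tilde x_\sigma^{[i]}+\phi(\tilde x_\sigma^{[i]})\qquad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from
\[
z^{[i]}=\ip{Az}{r_i}=\rho_i^2-\ip{b-Az}{r_i}\geq\rho_i(\rho_i-\sigma).
\]
For $i\geq k_\sigma$ all terms in \eqref{eq:sandwich} vanish. For $i<k_\sigma$ the left inequality holds because $\hat x_\sigma\in\F$. By \eqref{eq:path} we have $\hat x_\sigma^{[i]}\leq\rho_i^2-\sigma^2=\tilde x_\sigma^{[i]}+\sigma(\rho_i-\sigma)$. The last term is at most $\rho_i(\rho_i-\sigma)$ and at most $\sigma\sqrt{\rho_i(\rho_i-\sigma)}$.
\end{proof}

\begin{remark}
The vector $\tilde x_\sigma$ is the projection of the origin onto the intersection of the half-spaces $z^{[i]}\geq\rho_i(\rho_i-\sigma)$, $i<k_\sigma$. Projections onto noise-dependent sets of this kind are used in sequential subspace optimization \cite{ss}. Here the normals are orthogonal, so the projection is explicit. For $\sigma=0$ the partial sums of \eqref{eq:tilde} are the iterates of the minimal error method \cite{hanke}. If $\sigma\geq\|e\|$, Lemma \ref{lem:sandwich} applies to $z=\xe$ and shows that the error of $\tilde x$ decreases in every iteration of Algorithm \ref{alg}.
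\end{remark}

\subsection{Comparison with the noise constrained Tikhonov solution}

Let
\[
\Delta_\sigma=\dist(\xe,\F).
\]
This is the smallest error of any vector that meets the residual target, even one chosen with knowledge of $\xe$. In particular $\Delta_\sigma\leq\|x_\sigma^*-\xe\|$. It vanishes for $\sigma\geq\|e\|$, and otherwise measures the cost of underestimating the noise. We can now prove our first main result.

\begin{theorem}\label{thm:robust}
For every $\sigma$ we have
\begin{equation}\label{eq:norms}
\|\tilde x_\sigma\|\leq\|x_\sigma^*\|\leq\|\hat x_\sigma\|\leq2\|\tilde x_\sigma\|
\end{equation}
and, with $\delta=\max(\sigma,\epsilon)$,
\begin{align}
\|\hat x_\sigma-\xe\|&\leq2\Delta_\sigma+3\Psi(\delta),\label{eq:two}\\
\|\tilde x_\sigma-\xe\|^2&\leq\Delta_\sigma^2+9\Psi(\delta)^2.\label{eq:one}
\end{align}
In particular, for $\sigma=\epsilon\to0$ both vectors converge to $\xe$. If $\xe=H^\mu w$ with any $\mu>0$, both errors are then at most $3(1+\sqrt{2\mu})\|w\|^{1/(2\mu+1)}\epsilon^{2\mu/(2\mu+1)}$.
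\end{theorem}

\begin{proof}
The outer inequalities in \eqref{eq:norms} follow from Lemma \ref{lem:sandwich} and \eqref{eq:coord}. The middle one holds because $\hat x_\sigma\in\F$.

Fix $z\in\F$ and $\Lambda>0$, and choose $t$ as in the second part of Lemma \ref{lem:nem}. For a given $i$, let $a$, $\hat a$, $y$, $\zeta$ and $\chi$ be the $i$th coordinates of $\tilde x_\sigma$, $\hat x_\sigma$, $x_t$, $z$ and $\xe$, and put
\[
E_i=|y-\chi|+\sigma\sqrt y .
\]
By \eqref{eq:path} we have $0\leq y\leq\rho_i^2$. Since $\rho\mapsto\rho(\rho-\sigma)_+$ is nondecreasing,
\[
\hat a\geq a\geq y-\sigma\sqrt y\geq\chi-E_i .
\]
For the upper bounds we distinguish two cases. If $a\leq y$, then \eqref{eq:sandwich} gives $a\leq\hat a\leq y+\sigma\sqrt y\leq\chi+E_i$. If $a>y$, then $i<k_\sigma$ and hence $a\leq\zeta$. The function $\phi$ has Lipschitz constant one, so in this case
\[
\hat a\leq a+(a-y)+\phi(y)\leq2\zeta-y+\sigma\sqrt y\leq\chi+2|\zeta-\chi|+E_i .
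\]
In both cases we obtain
\begin{equation}\label{eq:pointwise}
|\hat a-\chi|\leq2|\zeta-\chi|+E_i,\qquad |a-\chi|\leq\max(|\zeta-\chi|,E_i).
\end{equation}
The errors of $\hat x_\sigma$, $\tilde x_\sigma$ and $x_t$ all have the same component $-\xe^\perp$ orthogonal to the $g_i$. Minkowski's inequality, the identity $\sum_im_ix_t^{[i]}=\Lambda_t$ and Lemma \ref{lem:nem} give
\[
E:=\Big(\sum_im_iE_i^2+\|\xe^\perp\|^2\Big)^{1/2}\leq\|x_t-\xe\|+\sigma\sqrt{\Lambda_t}\leq3\big(B(\Lambda)+\delta\sqrt\Lambda\big).
\]
Inserting \eqref{eq:pointwise} into \eqref{eq:coord} yields
\[
\|\hat x_\sigma-\xe\|\leq2\|z-\xe\|+E,\qquad\|\tilde x_\sigma-\xe\|^2\leq\|z-\xe\|^2+E^2 .
\]
Taking the infimum over $z$ and $\Lambda$ proves \eqref{eq:two} and \eqref{eq:one}. The last statements follow from $\Delta_\epsilon=0$ and \eqref{eq:source}.
\end{proof}

By \eqref{eq:norms}, the L-curve of interpolated CGNE never lies more than a factor two above the Tikhonov L-curve. This is a counterpart of Yuan's theorem \cite{yuan} that truncated conjugate gradients achieves at least half the optimal decrease in a convex trust region problem. The coefficients of $\Delta_\sigma$ in \eqref{eq:two} and \eqref{eq:one} cannot be lowered, see section \ref{sec:extwo}. Note that for a fixed $\eta<1$ the theorem is a comparison and does not assert convergence, since $\Delta_\sigma$ need not tend to zero.

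\begin{remark}\label{rem:tik}
A standard argument gives a similar bound for $x^*_\sigma$. Let $z$ be the projection of $\xe$ onto $\F$. Since $x_\sigma^*$ is the projection of the origin, for any $y$ we have
\[
\|z-x_\sigma^*\|^2\leq\ip{\xe}{z-x_\sigma^*}\leq\|\xe-A^Ty\|\,\|z-x_\sigma^*\|+2\sigma\|y\|.
\]
Hence $\|x_\sigma^*-\xe\|\leq\Delta_\sigma+\inf_y\big(\|\xe-A^Ty\|+\sqrt{2\sigma\|y\|}\big)$. This remainder saturates at the order $\sqrt\sigma$, which is known to be the limit for Tikhonov regularization with the discrepancy principle \cite{groetsch}. The thresholded solution has the same coefficient of $\Delta_\sigma$ and does not saturate at any $\mu$.
\end{remark}

\section{The error of the standard solution}\label{sec:safety}

We now turn to $x_{k_\sigma}$ with $\sigma=\eta\epsilon$ and $1\leq\eta\leq2$. By Theorem \ref{thm:robust}, any loss of accuracy comes from the part $x_{k_\sigma}-\hat x_\sigma$ of the last step. We use the abbreviations
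\[
\gamma=\sqrt{\sigma^2-\epsilon^2},\qquad q=\frac{2\mu+3}{2\mu+1},
\]
so that, for $\mu>1/2$, the quantity \eqref{eq:Omega} reads $\Omega_\mu=\min\{\epsilon^{(2\mu-3)/(2\mu-1)},\ \epsilon^{3/2}\gamma^{-q/2}\}$.

\subsection{The length of the last step}

The classical analysis controls the last step by means of the margin $\gamma$. The next lemma shows that, from the second step on, the iteration provides a margin $G$ of its own. Its proof uses the residual polynomial of LSMR \cite{lsmr}. Let $P_h$ be the orthogonal projector onto the closed span of the $v_n$ with $s_n^2<h$.

\begin{lemma}\label{lem:key}
Let $\xe=H^\mu w$ with $\mu\geq1/2$, and let $j\geq1$ be such that $\rho_j>\sigma$. Put
\[
G=\frac{D_j^2}{\|d_j\|},\qquad N=\frac{D_j^3}{\|d_j\|^2},\qquad\Gamma=\sqrt{\gamma^2+G^2}.
\]
If $h,\tau>0$ satisfy $\|P_hw\|\leq\tau$ and $2\tau^2h^{2\mu+1}=\Gamma^2$, then $N\geq h\Gamma/2$.
\end{lemma}

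\begin{proof}
Consider the nondecreasing function $I(h)=\int(1-\xi^2/h^2)_+\,d\nu$. For $0\leq\psi<1$ and real $y,y'$ we have $\psi(y+y')^2\leq y'^2+y^2/(1-\psi)$. We apply this to each component of $b=A\xe+e$ with $s_n^2<h$, taking $\psi=1-s_n^4/h^2$, $y=s_n^{2\mu+1}\ip{w}{v_n}$ and $y'=\ip{e}{u_n}$. The component of $b$ in $\mathcal N(A^T)$ equals that of $e$. Since $\mu\geq1/2$, summation gives
\begin{equation}\label{eq:Iupper}
I(h)\leq\epsilon^2+h^2\sum_{s_n^2<h}s_n^{4\mu-2}\ip{w}{v_n}^2\leq\epsilon^2+\tau^2h^{2\mu+1}=\epsilon^2+\Gamma^2/2 .
\end{equation}

Let $W=\sum_{i\leq j}m_i$ and $p=W^{-1}\sum_{i\leq j}m_ip_i$. This polynomial has degree $j$ and $p(0)=1$, so $\|p(M)b\|\geq\rho_j$. By \eqref{eq:step} we have $A^Tp(M)b=d_j/(D_j^2W)$ and $W=\|d_j\|^2/D_j^4$. Therefore
\begin{equation}\label{eq:moments}
\int p^2\,d\nu\geq\sigma^2,\qquad\int\xi p^2\,d\nu=G^2,\qquad\int\xi^2p^2\,d\nu=N^2 .
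\end{equation}
The vector $Ad_j=r_j-r_{j+1}$ is orthogonal to $A\K_j$. This means that $p$ is orthogonal to all polynomials of lower degree with respect to $\xi^2d\nu$. Its zeros thus lie in $(0,1]$, and since $j\geq1$ there is a smallest one, $\vartheta$.

We claim that $h<\vartheta$. The polynomial $\pi=p/(1-\xi/\vartheta)$ has degree $j-1$ and satisfies $\pi=p+\xi p/\vartheta+\xi^2\pi/\vartheta^2$. By orthogonality and \eqref{eq:moments},
\[
\int p\pi\,d\nu=\int p^2\,d\nu+\frac{G^2}{\vartheta}\geq\epsilon^2+\Gamma^2 .
\]
On the other hand, $p\pi=\pi^2(1-\xi/\vartheta)\leq(1-\xi^2/\vartheta^2)_+$ for $\xi\geq0$, because $0\leq\pi\leq1$ on $[0,\vartheta]$. Hence $I(\vartheta)\geq\epsilon^2+\Gamma^2>I(h)$, which proves the claim.

In particular $h<1$. We next show that
\begin{equation}\label{eq:test}
p(\xi)^2\left(1+\xi-2\xi^2/h^2\right)\leq(1-\xi^2/h^2)_+,\qquad\xi\geq0 .
\end{equation}
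For $\xi\geq h$ the bracket on the left is nonpositive. For $\xi<h$ it is at most $(1+\xi)(1-\xi^2/h^2)$, while $p(\xi)^2\leq1-\xi/\vartheta\leq1-\xi$. This proves \eqref{eq:test}. Integrating it and using \eqref{eq:moments} and \eqref{eq:Iupper}, we find
\[
\epsilon^2+\Gamma^2-2N^2/h^2\leq I(h)\leq\epsilon^2+\Gamma^2/2,
\]
that is, $N^2\geq h^2\Gamma^2/4$.
\end{proof}

\subsection{Data for which the last step is long}

For the lower bounds we assume that $A$ has infinite rank and that, for some $Q>1$,
\begin{equation}\label{eq:Q}
s_n^2\leq Q\,s_{n+1}^2\qquad\text{for all }n.
\end{equation}
This covers polynomial as well as geometric decay. It ensures that every interval $[a,Qa]$ with $0<a\leq1$ contains some $s_n^2$.

We perturb data consisting of finitely many singular components, at which CGNE is known to be unstable \cite{elp}. The perturbation has two scales. A small signal component keeps the residual just above the target, and the additional step then fits noise placed at a much smaller singular value.

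\begin{lemma}\label{lem:three}
Let $x^0\neq0$ be a finite combination of the $v_n$ that involves exactly $J$ distinct singular values. There is a constant $K\geq1$ with the following property. Suppose that $h=s_n^2$, $l=s_{n'}^2$ and $\beta,\epsilon\in(0,1]$ satisfy
\begin{equation}\label{eq:cond}
l<h\leq\frac1{4K},\qquad\beta^2>4Kl\epsilon^2+2\gamma^2,\qquad2\beta h\leq l\epsilon .
\end{equation}
Then $v_n,v_{n'}\perp x^0$, and for $\xe=x^0+\beta h^{-1/2}v_n$ and $e=\epsilon u_{n'}$ we have
\[
\rho_{J+1}<\sigma<\rho_J,\qquad\|x_{J+1}-\xe\|\geq\frac{\epsilon}{2\sqrt l}.
\]
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_J$ be the squared singular values involved in $x^0$. A polynomial $p$ of degree at most $J$ with $p(0)=1$ and $\|p(M)Ax^0\|\leq2$ has bounded values at the $J+1$ points $0,\xi_1,\dots,\xi_J$. We can therefore choose $K\geq\max_i1/\xi_i$ such that all these polynomials satisfy $|p(\xi)-1|\leq K\xi$ on $[0,1]$.

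Now $h$ and $l$ are smaller than all $\xi_i$, and $b=Ax^0+\beta u_n+\epsilon u_{n'}$. The polynomial $\pi=\prod_i(1-\xi/\xi_i)$ has values in $[0,1]$ at $h$ and $l$. Thus $\|p_J(M)Ax^0\|\leq\rho_J\leq\|\pi(M)b\|\leq2$, and the choice of $K$ gives
\[
\rho_J^2\geq\beta^2(1-2Kh)+\epsilon^2(1-2Kl)>\epsilon^2+\gamma^2=\sigma^2 .
\]
Testing with the polynomial $(1-\xi/l)\pi$ gives $\rho_{J+1}\leq\beta h/l\leq\epsilon/2$. In particular
\[
\epsilon-\sqrt l\,\ip{x_{J+1}}{v_{n'}}=\ip{r_{J+1}}{u_{n'}}\leq\epsilon/2 .
\]
Since $\ip{\xe}{v_{n'}}=0$, the error bound follows.
\end{proof}

\begin{lemma}\label{lem:lower}
Assume \eqref{eq:Q}. Let $\mu>1/2$, $\tau>0$, and let $x^0$ be as in Lemma \ref{lem:three}. There is a $c>0$ such that, whenever $\epsilon\leq c$ and $\gamma\leq c\epsilon$, we can find $v_n\perp x^0$ and $u_{n'}$ for which $\xe=x^0+\tau H^\mu v_n$ and $e=\epsilon u_{n'}$ give
\[
\rho_{J+1}<\sigma<\rho_J,\qquad\|x_{J+1}-\xe\|\geq c\,\Omega_\mu .
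\]
\end{lemma}

\begin{proof}
Put
\[
h_0=\max\left\{(17KQ\epsilon/\tau)^{\frac2{2\mu-1}},\ (2\gamma/\tau)^{\frac2{2\mu+1}}\right\}.
\]
For small $c$ we have $Qh_0\leq1/(4K)$. Choose $h=s_n^2\in[h_0,Qh_0]$ and $\beta=\tau h^{\mu+1/2}$. Then
\[
\beta\geq17KQh\epsilon,\qquad\beta\geq2\gamma,\qquad\beta\leq C\big(\epsilon^{\frac{2\mu+1}{2\mu-1}}+\gamma\big),
\]
with $C$ independent of $\epsilon$ and $\gamma$. After decreasing $c$, the last bound gives $2Q\beta<\epsilon\leq1$. Choose $l=s_{n'}^2\in[2\beta h/\epsilon,\ 2Q\beta h/\epsilon]$. Then $l<h$ and $4Kl\epsilon^2\leq8KQ\beta h\epsilon<\beta^2/2$, so \eqref{eq:cond} holds. By Lemma \ref{lem:three} the error is at least
\[
\frac{\epsilon}{2\sqrt l}\geq(8Q\tau)^{-1/2}\,\epsilon^{3/2}\,(Qh_0)^{-\frac{2\mu+3}4}.
\]
Up to constants, the two entries in the definition of $h_0$ turn the right-hand side into the two entries of $\Omega_\mu$.
\end{proof}

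\subsection{Exact rates}

For $0<\kappa\leq1/2$ we consider the solution set and worst-case error
\begin{gather*}
S_{\mu,\kappa}=\{x=H^\mu w:\ \|w\|\leq1,\ \|Hx\|\geq\kappa\},\\
\mathcal E(\epsilon,\eta)=\sup\{\|x_{k_\sigma}-\xe\|:\ \xe\in S_{\mu,\kappa},\ \|e\|\leq\epsilon\}.
\end{gather*}
The condition involving $\kappa$ prevents the signal from vanishing together with the noise. Every nonzero element of $\mathcal R(H^\mu)$ is a multiple of an element of some $S_{\mu,\kappa}$. The preceding lemmas lead to our second main result.

\begin{theorem}\label{thm:rate}
Let $\mu\geq3/2$. There is a constant $C=C(\mu,\kappa)$ such that
\[
\mathcal E(\epsilon,\eta)\leq C\,\Omega_\mu(\epsilon,\eta)\qquad\text{for }0<\epsilon\leq\kappa/2,\quad1\leq\eta\leq2 .
\]
If \eqref{eq:Q} holds, there is also a constant $c=c(\mu,Q)>0$ such that
\[
\mathcal E(\epsilon,\eta)\geq c\,\Omega_\mu(\epsilon,\eta)\qquad\text{for }0<\epsilon\leq c,\quad1\leq\eta\leq2 .
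\]
\end{theorem}

\begin{proof}
We begin with the upper bound, and let $C$ denote constants depending only on $\mu$ and $\kappa$. Note that $\epsilon\leq\epsilon^{2\mu/(2\mu+1)}\leq C\Omega_\mu$. By Theorem \ref{thm:robust} and \eqref{eq:source} we have $\|\hat x_\sigma-\xe\|\leq C\epsilon^{2\mu/(2\mu+1)}$, so it suffices to bound $T=\|x_{k_\sigma}-\hat x_\sigma\|$. If $k_\sigma=0$, then $T=0$. Otherwise put $j=k_\sigma-1$, $d=d_j$ and $D=D_j$. By \eqref{eq:hat},
\[
T\leq\min(1,\sigma/D)\,\|d\| .
\]

\emph{Case 1: $j=0$.} Here $d$ is parallel to $g_0$, and $\|g_0\|^2\leq\|b\|\|Ag_0\|$. Since $\|b\|\leq2$ and $\|g_0\|\geq\kappa-\epsilon\geq\kappa/2$, we get $\|d\|/D\leq4/\kappa$ and $T\leq C\epsilon$.

\emph{Case 2: $D>4\sigma$.} For $t=j+1/2$, Lemma \ref{lem:coord} gives $\rho_t>2\sigma$ and $\Lambda_t\geq\|d\|^2/(2D^2)$. From \eqref{eq:res} and \eqref{eq:source} it follows that $\sigma\leq(2\mu)^\mu\Lambda_t^{-\mu-1/2}$. Hence $T\leq\sigma\sqrt{2\Lambda_t}\leq C\epsilon^{2\mu/(2\mu+1)}$.

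\emph{Case 3: $j\geq1$ and $D\leq4\sigma$.} Lemma \ref{lem:key} with $\tau=1$ and $h=(\Gamma^2/2)^{1/(2\mu+1)}$ gives
\[
\frac{D^3}{\|d\|^2}\geq\frac{\Gamma^q}4\geq\frac14\max\left(\gamma,\frac{D^2}{\|d\|}\right)^q .
\]
The two entries of the maximum yield
\[
\|d\|\leq2D^{3/2}\gamma^{-q/2},\qquad\|d\|^{\frac{2\mu-1}{2\mu+1}}\leq4D^{\frac{2\mu-3}{2\mu+1}}.
\]
The last exponent is nonnegative because $\mu\geq3/2$. We may therefore insert $D\leq8\epsilon$ in both bounds and obtain $T\leq\|d\|\leq C\Omega_\mu$.

For the lower bound we apply Lemma \ref{lem:lower} with $x^0=v_1/2$ and $\tau=1/2$. One can take $K=5$ here, so the constant $c_0$ of that lemma depends only on $\mu$ and $Q$. The resulting $\xe$ belongs to $S_{\mu,\kappa}$, which settles the range $\gamma\leq c_0\epsilon$.

For $\gamma>c_0\epsilon$ we have $\Omega_\mu\leq c_0^{-q/2}\epsilon^{2\mu/(2\mu+1)}$, and the usual two-point argument applies. Choose $n$ with $\epsilon^{2/(2\mu+1)}/Q\leq s_n^2\leq\epsilon^{2/(2\mu+1)}$. The vectors $(v_1\pm s_n^{2\mu}v_n)/2$ lie in $S_{\mu,\kappa}$, and both produce $b=u_1/2$ with noise of norm at most $\epsilon$. For one of them the error is at least $s_n^{2\mu}/2\geq Q^{-\mu}\epsilon^{2\mu/(2\mu+1)}/2$.
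\end{proof}

In Theorem \ref{thm:rate} the worst solution depends on $\epsilon$. For $\eta=1$ the same rate is sharp for a fixed solution, and $\mu=3/2$ is the exact threshold for convergence.

\begin{theorem}\label{thm:fixed}
Let $\sigma=\epsilon$.
\begin{itemize}
\item[(a)] If $\xe\in\mathcal R(H^\mu)$ with $\mu\geq3/2$, then $\sup_{\|e\|\leq\epsilon}\|x_{k_\epsilon}-\xe\|$ tends to zero as $\epsilon\to0$ and is $O(\epsilon^{(2\mu-3)/(2\mu-1)})$.
\item[(b)] Assume \eqref{eq:Q}. For $0<\mu<3/2$ let $\varphi\equiv1$, and for $\mu\geq3/2$ let $\varphi$ be any positive function with $\varphi(\epsilon)=o(\epsilon^{(2\mu-3)/(2\mu-1)})$. Then for all $w$ in a dense $G_\delta$ subset of $\mathcal N(A)^\perp$, the solution $\xe=H^\mu w$ satisfies
\[
\limsup_{\epsilon\to0}\ \sup_{\|e\|=\epsilon}\frac{\|x_{k_\epsilon}-\xe\|}{\varphi(\epsilon)}=\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
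(a) If $\xe=0$, then $k_\epsilon=0$ and the error vanishes. Otherwise we rescale $\xe$, $e$ and $\epsilon$ by a common factor so that $\xe\in S_{\mu,\kappa}$ for some $\kappa$. Theorem \ref{thm:rate} gives the rate. It remains to prove convergence for $\mu=3/2$, and only Case 3 of the preceding proof needs attention.

In that case $\Gamma=G\leq D\leq4\epsilon$. Fix $\tau>0$ and define $h$ by $2\tau^2h^4=G^2$. Then $h\to0$ as $\epsilon\to0$, uniformly in $e$, so that $\|P_hw\|\leq\tau$ for small $\epsilon$. Lemma \ref{lem:key} now gives
\[
\|d\|=\frac{G^3}{N^2}\leq\frac{4G}{h^2}=4\sqrt2\,\tau .
\]
Since $\tau$ is arbitrary, the error tends to zero.

(b) For $L\in\mathbb N$ let $O_L$ be the set of $w\in\mathcal N(A)^\perp$ for which there are a vector $e$ with $0<\epsilon=\|e\|<1/L$ and an index $k$ such that the data $b=AH^\mu w+e$ give
\[
\rho_k<\epsilon<\rho_{k-1},\qquad\|x_k-H^\mu w\|>L\varphi(\epsilon).
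\]
At such data $A\K_k$ has dimension $k$, so $x_{k-1}$ and $x_k$ depend continuously on $b$ nearby. Hence $O_L$ is open.

To see that $O_L$ is dense, let $w^0\neq0$ be a finite combination of the $v_n$ and let $\tau>0$. We apply Lemma \ref{lem:lower} with $x^0=H^\mu w^0$, $\gamma=0$ and the exponent $\mu'=\max(\mu,1)$. The resulting solution is $H^\mu w$ with $w=w^0+\tau H^{\mu'-\mu}v_n$, so $\|w-w^0\|\leq\tau$. Its error is at least $c\,\epsilon^{(2\mu'-3)/(2\mu'-1)}$, which exceeds $L\varphi(\epsilon)$ for small $\epsilon$. Thus $O_L$ is dense, and by Baire's theorem $\bigcap_LO_L$ is the required set.
\end{proof}

\begin{remark}
At $\eta=1$, Remark \ref{rem:tik} gives $x_\sigma^*$ the rate $\epsilon^{1/2}$ for all $\mu\geq1/2$. The worst-case rate of the standard solution is slower than this for $\mu<5/2$ and faster for $\mu>5/2$. Theorem \ref{thm:rate} also shows that a safety factor which tends to one with $\epsilon$, however slowly, destroys order optimality on $S_{\mu,\kappa}$.
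\end{remark}

\section{Examples}\label{sec:ex}

The following examples involve at most three singular values and can be checked by hand.

\subsection{An exactly known noise level}

Let $\mu>1/2$, $0<s<1/8$ and
\[
A=\operatorname{diag}(1,s,8s^2),\qquad\xe=H^\mu(1,1,0)^T,\qquad e=(0,0,\epsilon)^T,\qquad\sigma=\epsilon=s^{2\mu-1}/32 .
\]
Lemma \ref{lem:three} applies with $x^0=v_1$, $K=3$, $h=s^2$, $l=64s^4$ and $\beta=32s^2\epsilon$. CGNE therefore stops after two steps with an error of at least $s^{2\mu-3}/512$. For $\mu=1$ this error grows at least like $1/\epsilon$ as $s\to0$. On the same data the error of $x^*_\sigma$ is $O(\epsilon^{1/2})$, and the errors of $\hat x_\sigma$ and $\tilde x_\sigma$ are $O(\epsilon^{2/3})$.

\subsection{A slightly underestimated noise level}

Below $\eta=1$ no amount of smoothness protects the standard solution. Let $\xe=v_1$, $e=\epsilon u_n$ and $\sigma=(1-2s^2)\epsilon$, where $s=s_n<1/2$ and $\epsilon<1$. Then
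\[
\rho_1=\frac{\epsilon(1-s^2)}{\sqrt{1+\epsilon^2s^4}}>\sigma,
\]
so CGNE returns $x_2=v_1+(\epsilon/s)v_n$. The vector $v_1+2\epsilon s\,v_n$ lies in $\F$, hence $\Delta_\sigma\leq2\epsilon s$. As $s\to0$ with $\epsilon$ fixed, the ratio $\sigma/\epsilon$ tends to one and the error $\epsilon/s$ tends to infinity. By Remark \ref{rem:tik} the error of $x_\sigma^*$ stays below $2\epsilon s+\sqrt{2\epsilon}$. This is the behaviour anticipated in \cite{csv}. In contrast, Theorem \ref{thm:robust} with $\Lambda=4\log(1/\epsilon)$ in the definition of $\Psi$ bounds the errors of $\hat x_\sigma$ and $\tilde x_\sigma$ by $4\epsilon s+3\epsilon(1+2\sqrt{\log(1/\epsilon)})$.

\subsection{Sharpness of the constants}\label{sec:extwo}

Let $\xe=0$, so that $\Psi=0$ and $\Delta_\sigma=\|x_\sigma^*\|$. For $s=s_n<1$ and $b=e=s^{3/2}u_1+u_n$, the first CGNE step gives
\[
x_1=s^{1/2}v_1+v_n,\qquad\rho_1=(1-s)\sqrt{1+s}.
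\]
Take $\sigma=\rho_1$, so that $\hat x_\sigma=x_1$. The vector $s^{3/2}v_1+s^{-1}(1-\sigma)v_n$ lies in $\F$, and its norm tends to $1/2$ as $s\to0$, while $\|x_1\|\to1$. The factor two in \eqref{eq:norms} and \eqref{eq:two} is thus optimal for every compact operator of infinite rank. Moreover, $x_1$ is the only point of $\F\cap\K_1$. No rule that returns a feasible vector from $\K_{k_\sigma}$ can therefore achieve a smaller factor, and the thresholded solution does so only because it is not required to be feasible. Finally, $b=e=u_n$ and $\sigma<1$ give $\tilde x_\sigma=x_\sigma^*$, so equality occurs in \eqref{eq:one}.

\section{Conclusions \& outlook}\label{sec:concl}

We have determined how early stopped CGNE depends on the safety factor. Without it, and under condition \eqref{eq:Q}, the method converges on $\mathcal R((A^TA)^\mu)$ exactly when $\mu\geq3/2$, and formula \eqref{eq:Omega} describes the transition from its reduced rate to the optimal one. The loss is confined to the part of the last step that overshoots the residual target. Discarding that part restores order optimality, and matches the noise constrained Tikhonov solution under an underestimated noise level up to a sharp factor two and a term of optimal order. The thresholded solution removes the factor two as well, with the same matrix-vector products as CGNE.

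Some points remain open. Our lower bounds use noise concentrated on one singular vector, so they do not say how often a long last step occurs for random noise. They also rely on \eqref{eq:Q}, and the threshold may be lower for spectra with very large gaps. Lastly, we have not carried out numerical experiments, and the proofs use the orthogonality of the vectors $g_i$. It would be useful to know whether Theorem \ref{thm:robust} survives in finite precision without reorthogonalization.

\begin{thebibliography}{99}

\bibitem{ehn} H.~W. Engl, M.~Hanke and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{morozov} V.~A. Morozov. \emph{Methods for Solving Incorrectly Posed Problems}. Springer, 1984.

\bibitem{csv} J.~Cornelis, N.~Schenkels and W.~Vanroose. Projected Newton method for noise constrained Tikhonov regularization. arXiv:1910.08432, 2019.

\bibitem{cv} J.~Cornelis and W.~Vanroose. Projected Newton method for noise constrained $\ell_p$ regularization. arXiv:2005.02687, 2020.

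\bibitem{li} H.~Li. Projected Newton method for large-scale Bayesian linear inverse problems. arXiv:2403.01920, 2024.

\bibitem{hs} M.~R. Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem{lsqr} C.~C. Paige and M.~A. Saunders. LSQR: an algorithm for sparse linear equations and sparse least squares. \emph{ACM Trans. Math. Software}, 8:43--71, 1982.

\bibitem{nem} A.~S. Nemirovskii. Regularizing properties of the conjugate gradient method for ill-posed problems. \emph{USSR Comput. Math. Math. Phys.}, 26(2):7--16, 1986.

\bibitem{hanke} M.~Hanke. \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}. Longman, 1995.

\bibitem{vainikko} G.~M. Vainikko. The critical level of discrepancy in regularization methods. \emph{USSR Comput. Math. Math. Phys.}, 23(6):1--9, 1983.

\bibitem{hr} L.~Hucker and M.~Rei\ss. Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001, 2024.

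\bibitem{hrs} L.~Hucker, M.~Rei\ss{} and T.~Stark. Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542, 2025.

\bibitem{kindermann} S.~Kindermann. Regularization of linear inverse problems by rational Krylov methods. arXiv:2601.10389, 2026.

\bibitem{steihaug} T.~Steihaug. The conjugate gradient method and trust regions in large scale optimization. \emph{SIAM J. Numer. Anal.}, 20:626--637, 1983.

\bibitem{ss} F.~Sch\"opfer and T.~Schuster. Fast regularizing sequential subspace optimization in Banach spaces. \emph{Inverse Problems}, 25:015013, 2009.

\bibitem{yuan} Y.~Yuan. On the truncated conjugate gradient method. \emph{Math. Program.}, 87:561--573, 2000.

\bibitem{groetsch} C.~W. Groetsch. \emph{The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind}. Pitman, 1984.

\bibitem{lsmr} D.~C.-L. Fong and M.~A. Saunders. LSMR: an iterative algorithm for sparse least-squares problems. \emph{SIAM J. Sci. Comput.}, 33:2950--2971, 2011.

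\bibitem{elp} B.~Eicke, A.~K. Louis and R.~Plato. The instability of some gradient methods for ill-posed problems. \emph{Numer. Math.}, 58:129--134, 1990.

\end{thebibliography}

\end{document}
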